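# Partial images and the order of planar connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minsky and Papert showed that a perceptron deciding whether a square image of $N$ pixels is connected needs hidden neurons with $\Omega(\sqrt N)$ inputs. They suspected that the true order is linear in $N$. We prove that it lies between $\Omega(N/\log^2N)$ and $O(N/\log\log N)$. So the exponent is 1, but the linear conjecture is false. For the upper bound we apply Rosenblatt's indicator elements to partial images and decompose an image into narrow travel mazes without crossings. For the lower bound we pack a parity function into an image of almost linear area. The same packing improves the quantum query lower bound for finding whether a path exists in a subgraph of the square grid.

## 1. Introduction

An elementary perceptron has a retina, one layer of $A$-elements and a linear threshold output. Rosenblatt's first theorem [1] says that it can compute every property of binary images, since each image may be given its own $A$-element. Kirdin, Sidorov and Zolotykh [2] applied this construction to a travel maze. They wrote the maze as a word of stages, took the answer to be the product of these stages, and assigned an indicator element to each word.

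Such an indicator sees the whole retina. Minsky and Papert [3] defined the *order* of a property as the least $d$ for which $A$-elements with at most $d$ inputs suffice. For connectivity of an image of $N$ pixels they obtained the lower bound $\Omega(\sqrt N)$ on a plane square and $\Omega(N)$ on a long thin torus. They noted that a linear bound is also easy in three dimensions. They then asked for the order in the plane, suspected that it is at least $N/2$, and doubted that the dimension could matter much [3, §§5.6–5.7]. (This account of their chapter is from memory, and no proof below depends on it.) We know of no later improvement of the planar lower bound, and of no sublinear upper bound.

We answer their question by proving that, for absolute constants $c,C>0$ and all large $N=n^2$,

$$
c\,\frac{N}{\log^2N}\;\le\;\operatorname{ord}(\mathrm{CONN}_n)\;\le\;C\,\frac{N}{\log\log N}.
$$

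The upper bound, like the construction in [2], involves indicators and products of stages. We let the indicators recognise partial images and rank them by priority (Sec. 2). If the lines of a narrow maze cannot cross, a small fraction of its stages is then enough to find the product (Sec. 3). The main step shows that every square maze breaks into long narrow ones once a small fraction of it is fixed (Sec. 4). Sec. 5 transfers this to images, and Sec. 6 proves the lower bound.

## 2. Formal problem statement

An image is an $n\times n$ array of black and white pixels. Two pixels are adjacent if they share a side. The function $\mathrm{CONN}_n$ equals 1 if the black pixels form at most one component. The order $\operatorname{ord}(g)$ of a Boolean function $g$ is the least $d$ such that $g$ is a linear threshold function of Boolean functions with at most $d$ inputs each. It is also called the threshold degree. Logarithms are binary.

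Let $g$ be any function of words of a given length over a finite alphabet, and let $S$ be a non-empty family of such words. To *fix* a set $K$ of positions means to choose $x\in S$ and keep only the words of $S$ that agree with $x$ on $K$. The *cost* $D(g)$ is the least $d$ such that, in every non-empty family, $g$ can be made constant by fixing at most $d$ positions.

We use two rules.

**(a)** Successive fixings amount to one fixing of the union of their positions. It suffices to take $x$ from the final family.

**(b)** If $g(y)=h(Y_1(y),\dots,Y_L(y))$ and each letter $Y_i$ depends on at most $B$ positions, then $D(g)\le B\,D(h)$. Indeed, apply the definition to the family $\{Y(y):y\in S\}$. It gives a word $Y(x)$ and at most $D(h)$ letters. Fix, as in $x$, the positions on which these letters depend.

Now let $g$ be Boolean. Start with the family of all binary inputs and find $x^{(1)},K_1$ as in the definition. Remove the inputs that agree with $x^{(1)}$ on $K_1$. Find $x^{(2)},K_2$ for the remaining family, and continue until it is empty. To step $j$ assign Rosenblatt's indicator of a partial image:

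$$
A_j(y)=1\iff \sum_{i\in K_j}(2x^{(j)}_i-1)(2y_i-1)\ge |K_j| .
$$

The first $j$ with $A_j(y)=1$ is the step at which $y$ was removed, so $g(y)=g(x^{(j)})$. This term determines the sign of

$$
\sum_j \bigl(2g(x^{(j)})-1\bigr)\,2^{-j}A_j(y).
$$

This is the familiar conversion of a decision list [4] into a perceptron, and it gives the following statement.

**Theorem 2.1.** *Every Boolean function satisfies $\operatorname{ord}(g)\le D(g)$.*

## 3. Perceptron solution for a narrow maze

A *stage of width $k$* is a rectangle with $k$ points on its left side and $k$ on its right side, paired by disjoint lines inside it. Stages are multiplied by placing them side by side and discarding closed loops. They form the Temperley–Lieb (or Jones) monoid $J_k$.

A line with both ends on one side is a left or right *cap*. The other lines are *through lines*, and their number is the rank $\operatorname{rk}$. We need three facts.

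**(i)** A stage is determined by its caps, because the through lines keep their order.

**(ii)** We have $\operatorname{rk}(uv)\le\min(\operatorname{rk}u,\operatorname{rk}v)$. Every left cap of $u$ is a left cap of $uv$. Hence, if $\operatorname{rk}(uv)=\operatorname{rk}u$, these two stages have the same left caps. The symmetric statement holds on the right.

**(iii)** If $\operatorname{rk}(uv)=\operatorname{rk}v=\operatorname{rk}(vz)$, then $\operatorname{rk}(uvz)=\operatorname{rk}v$. Indeed, each through line of $uv$ contains a through line of $v$, and by counting it contains exactly one. So each through line of $v$ continues to the far left using only $u$ and left caps of $v$. Likewise it continues to the far right using only $z$ and right caps of $v$. Both continuations are present in $uvz$.

Fix an integer $w\ge4$ and put

$$
q_0=w,\qquad q_{\rho+1}=32q_\rho^3,\qquad L=q_{2w+1}\le(6w)^{3^{2w+1}}. \tag{1}
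$$

Consider words of at most $L$ stages of a common width $k\le 2w$. Let $g_\rho$ return the product of the word if its rank is at least $\rho$, and the symbol $*$ otherwise. We prove $D(g_\rho)\le L/q_\rho$ by downward induction on $\rho$. The induction on rank follows Schützenberger [5] and its query version by Aaronson, Grier and Schaeffer [6].

The function $g_{2w+1}$ is constant. Let $\rho\le 2w$, and take a non-empty family of words. Split the positions into at most $4q_\rho$ intervals $I_1,I_2,\dots$ of length at most $L/(4q_\rho)$. Make $g_{\rho+1}$ constant on each union of consecutive intervals. This costs at most

$$
(4q_\rho)^2L/q_{\rho+1}=L/(2q_\rho).
$$

Call a union *known* if it is empty or its constant value is not $*$. All remaining words have the same product on a known union. Two more intervals will suffice.

*Case 1: some remaining word $x$ has rank less than $\rho$.* Take a minimal union $I_a\cup\dots\cup I_b$ on which $x$ has rank less than $\rho$. By minimality and (iii), the part strictly between $I_a$ and $I_b$ is empty or has rank greater than $\rho$. So this part is known. Fix $I_a$ and $I_b$ as in $x$. By (ii), $g_\rho=*$ on the resulting family.

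*Case 2: all remaining words have rank at least $\rho$.* If the whole word is known, we are done. Otherwise all these words have rank exactly $\rho$. Among unions of intervals, take the shortest unknown prefix and fix its last interval. Take the shortest unknown suffix and fix its first interval. Their products are now constant and have rank $\rho$. By (ii) they determine all caps of the whole product, and by (i) the product itself.

The two intervals cost at most $L/(2q_\rho)$, which completes the induction. Taking $\rho=0$, we obtain the result of this section.

**Theorem 3.1.** *The product of at most $L$ stages of width $k\le 2w$ has cost at most $L/w$.*

**Example 1.** The monoid $J_2$ consists of the identity and the stage $e$ with two caps. A product equals $e$ exactly when some factor does. Its cost is 1: fix one occurrence of $e$, if the family has any. If $e$ is replaced by a crossing, we get the maze of [2] with two guests. Its product is a parity, and the cost is the full length of the word.

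## 4. Perceptron solution for a square maze

A *tile* is a unit square with two disjoint strands, each joining the midpoints of two adjacent sides. It has two possible states, and changing the state is a *flip*. A *square maze* is an $M\times M$ array of tiles. Its strands form *curves* of two kinds: closed *loops*, and $2M$ *paths* that pair the $4M$ boundary midpoints, or *ports*. Let $\Pi_M$ be this pairing, as a function of the states.

With $L$ from (1), put

$$
s_0=1,\qquad s_{j+1}=w^3Ls_j^2,\qquad M=s_w,\qquad \Delta=M^2/w .
$$

Each $s_j$ divides the next. Also $w^3LM=(w^3L)^{2^w}$, so $\log\log M=O(w)$.

Take a non-empty family of mazes and a member $x$. We shall make $\Pi_M$ constant by fixing $O(\Delta)$ tiles. Until the last step, all tiles are fixed as in $x$.

### 4.1. Choice of scale

For $s=s_j$, divide the array into $s\times s$ blocks, each regarded as a maze of its own. A tile of a maze $z$ is *$s$-inner* if its two strands lie on the same curve of its block, and *$s$-outer* otherwise. Call $z$ *$s$-admissible* if it agrees with $x$ on all tiles that are $s$-outer in $z$. The maze $x$ is admissible, but an admissible maze need not belong to our family.

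Let $p(s)$ be the least number of $s$-outer tiles in an $s$-admissible maze. An inner tile remains inner at larger scales, so $M^2\ge p(s_0)\ge\dots\ge p(s_w)\ge0$. Therefore two consecutive scales $s$ and $r=w^3Ls^2$ satisfy

$$
p(s)-p(r)\le\Delta .
$$

Choose $z$ attaining $p(s)$. From now on, "inner" and "outer" refer to $z$ and $s$. The curves of $z$ in the $s$-blocks are called *beads*. The words "block", "curve", "path", "loop" and "port" refer to the $r$-blocks.

The *contact graph* has the curves of all blocks as its vertices. Two distinct curves are adjacent if they pass through a common tile. This graph is planar. Call a spanning forest of it *proper* if each tree contains at most one vertex that is a path; single vertices count as trees. We claim:

$$
\text{for a proper forest, at most }\Delta\text{ outer tiles have both strands in one tree.} \tag{2}
$$

To see this, choose a tile for each edge of the forest and flip these tiles one by one. Each flip merges a loop with another curve, so each tree becomes one curve. The $r$-outer tiles of the new maze are exactly the tiles whose strands lie in different trees. They were outer in $z$ and have not been flipped. Hence the new maze is $r$-admissible, and there are at least $p(r)$ such tiles. At most $p(s)-p(r)$ outer tiles are left, which proves (2).

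### 4.2. Removal of loops

In every tile of $z$ draw a *chord* between the two strands. A flip cuts the strands at the ends of the chord and reconnects them along its two sides. Every maze arises from $z$ by flips at some chords.

An outer tile has the same state in $x$ and $z$. So by fixing it we may *erase* its chord, at cost 1.

To *clear* a bead, erase all outer chords that end on it, at cost at most $s^2$. Its remaining chords have both ends on the bead. Whichever of them are flipped, the two ends of the bead, if it has ends, stay joined to each other. These chords no longer affect $\Pi_M$, so we erase them for free. We may also discard for free any set of loops that has no chords to other curves.

Delete from the contact graph, one at a time and for as long as possible, a loop with at most six neighbours among the vertices still present. Direct the edges to these neighbours away from the loop and give them distinct labels from $\{1,\dots,6\}$.

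The edges with a given label form a proper forest. Indeed, every vertex has at most one such outgoing edge, this edge leads to a vertex deleted later or never, and paths have no outgoing edges. A chord between different curves is outer. So by (2), at most $6\Delta$ chords join a deleted loop to another curve. Erase them and discard the deleted loops.

Suppose that $\ell$ loops remain in a block. Each has degree at least 7, and the block has $2r$ paths. Planarity gives $7\ell\le6(\ell+2r)$, so $\ell\le12r$.

Discard the components of the remaining graph that contain no path. In the rest, choose a spanning forest with exactly one path in each tree. Erase all outer chords with both ends in one tree. By (2) this costs at most $\Delta$.

For each edge of this forest, choose a tile where its two curves meet and clear the two beads through that tile. These *spliced* tiles number at most $12r$ per block, so the cost is at most $24rs^2(M/r)^2\le\Delta$. Flip the spliced tiles *in the drawing only*. Their true states are fixed and will be restored at the end.

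In each block the drawing now has $2r$ paths and no loops. Every remaining outer chord joins two different paths, and we call it a *rung*. Every remaining inner chord has both ends on an uncleared bead, which is an arc of a path.

### 4.3. Bundles

The paths cut a block into *regions*, each a topological disc. With regions as vertices and paths as edges, they form a tree. Choose a root in each block. For some residue modulo $w$, the regions whose depth has this residue contain at most $\Delta$ rungs in total. Erase these rungs. This step is Baker's shifting argument [7]; the gluing of arcs below is borrowed from band complexes [8].

A *ladder* is the set of all remaining rungs between two given paths, if it is non-empty. It lies in one region. By planarity a block has at most $6r$ ladders. The ends of disjoint chords do not interlace on the boundary of a region, which has three consequences.

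1. Orient the two paths of a ladder so that its region is on the left of one and on the right of the other. Then the rungs come in the same order on both paths.
2. No rung of another ladder in that region ends between two of these rungs.
3. No rung ends between the two ends of an inner chord lying in the same region.

For each ladder choose open arcs $I,I'$ on its two paths that contain the ends of its rungs. By 1, there is an orientation-preserving homeomorphism $\varphi:I\to I'$ taking one end of every rung to the other. Call $u$ and $\varphi(u)$ *partners*. By 2, the arcs can be chosen so that a point has at most one partner on each side of its path. Following partners in both directions, we get the *cross-section* of a point.

A cross-section has at most $2w$ points. Indeed, partners lie on different paths, so the regions between successive points form a non-backtracking walk in the tree. Such a walk first approaches the root and then moves away from it. It avoids the erased residue, so each of these two parts visits at most $w-1$ regions.

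In each block, *mark* the $4r$ ports, the at most $24r$ ends of the arcs $I,I'$, and the at most $48r$ ends of strands of spliced tiles. Mark also all points of their cross-sections. There are at most $152wr$ marks, and they cut the paths into at most $152wr$ open arcs, called *pieces*.

A piece is either disjoint from a given arc $I$ or contained in it. In the second case $\varphi$ maps it onto a piece, because the ends of $I'$ and all partners of marks are marked. The same holds for $I'$ and $\varphi^{-1}$. So the pieces fall into *bundles* $\beta_1,\dots,\beta_k$, with $k\le2w$, in which consecutive pieces are matched by partner maps.

Choose a parameter $\tau\in(0,1)$ on $\beta_1$ and carry it to the other pieces by these maps. Reversing $\tau$ if necessary, we may assume that $\beta_2$ is attached on the left of $\beta_1$. By the choice of orientations in 1, every $\beta_{i+1}$ is then attached on the left of $\beta_i$, and $\beta_i$ on the right of $\beta_{i+1}$.

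### 4.4. Stages

Put $B=w^2s^2$, so that $r=wBL$. The total number of marks, and also that of bundles, is at most

$$
152wr\,(M/r)^2=152M^2/(BL).
$$

In a bundle, at most $2w\le B/2$ chord ends share a value of $\tau$. So we can cut it, at values of $\tau$ free of chord ends, into parts with at most $B$ chord ends each, where all parts but the last have at least $B/2$. There are at most $2M^2$ chord ends in the drawing, and hence at most $4M^2/B$ cuts.

Mark the at most $2w$ points of each cut. Then clear every bead with a mark in its interior. The cost is at most

$$
s^2\left(\frac{152M^2}{BL}+\frac{8wM^2}{B}\right)\le9\Delta .
$$

Now each remaining chord has both ends in one part of one bundle. For a rung this holds because its ends are unmarked partners. For an inner chord it holds because its bead has no interior mark.

Redraw a part in a rectangle, with $k$ horizontal lines, vertical rungs, and flat arches for the inner chords. Keep each chord on its original side of each line. By 3, and since inner chords on the same side do not interlace, there are no crossings. The effect of a flip depends only on the sides from which its chord meets the two oriented strands, so the redrawing preserves it. Therefore *each part is a stage in $J_k$ that depends on at most $B$ tiles*.

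Split each bundle into runs of $L$ consecutive stages, the last run possibly shorter. The number of runs is at most $(4+152)M^2/(BL)$. By Theorem 3.1 and rule (b), the product of a run can be made constant at cost $BL/w$. Doing this for all runs costs at most $156\Delta$.

These products tell how the ends of the pieces are joined within each bundle. The strands drawn in a spliced tile consist of whole pieces without chords. Remove these pieces and restore the true strands, which are fixed. Following the connections from piece to piece and from block to block now determines $\Pi_M$.

By rule (a), the total cost is at most $(6+1+1+1+9+156)\Delta$. We have proved the main estimate.

**Theorem 4.1.** *For every integer $w\ge4$ there is $M=M(w)\ge w$ such that $\log\log M=O(w)$ and $D(\Pi_M)\le174M^2/w$.*

## 5. Perceptron for the connectivity problem

Take the largest $w$ with $M=M(w)\le\sqrt n$. Then $w=\Omega(\log\log n)$.

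Place pixel $(i,j)$ at the corner $(i+j,\;i-j+n)$ of the lattice of tiles. These corners belong to one class of the chessboard colouring. Regard the other corners of this class as permanently white pixels. Adjacent pixels are now opposite corners of a tile, and each tile has exactly one such pair. Cover the image by at most $(2n/M+1)^2$ non-overlapping squares of $M\times M$ tiles.

Exactly one diagonal of a tile avoids its strands; call it the *wall*. Choose the state of each tile so that the wall joins its two pixels if and only if both are black. The state depends on at most two variables.

The strands cut a tile into three parts. One contains the wall and its two corners, and the others contain one corner each. Parts of neighbouring tiles meet along half-sides that contain a common corner. So two corners of a square are joined by walls inside it exactly when no curve of that square separates them. Loops do not separate boundary points. Therefore $\Pi_M$ tells which black boundary pixels are connected inside the square.

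Take a non-empty family of images. Suppose first that some member has a component lying in the interior of one square. Fix all pixels of that square as in this member. Every remaining image has the same component. If some remaining image has a black pixel outside it, fix that pixel, and all remaining images are disconnected. Otherwise they are all connected. The cost is at most $(M+1)^2+1=O(n)$.

Suppose now that every component of every member meets the boundary of a square. Fix all boundary pixels, and make $\Pi_M$ constant in every square. This determines the partition of the black boundary pixels into components, and hence $\mathrm{CONN}_n$. By Theorem 4.1 and rule (b), the cost is at most

$$
\left(\frac{2n}{M}+1\right)^2\left(4M+\frac{348M^2}{w}\right)=O\!\left(\frac{n^2}{w}\right).
$$

Theorem 2.1 turns this bound into a network.

**Theorem 5.1.** *Connectivity of square images with $N$ pixels is decided by an elementary perceptron whose $A$-elements are linear threshold neurons with $O(N/\log\log N)$ inputs each.*

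## 6. Images for the parity problem

A *switch* for the variables $\xi_1,\dots,\xi_m$ is a square picture whose pixels are constants, variables or negated variables, with 1 meaning black. Its border is white except for three black terminals $a,c,b$, in positions $2,4,6$ of the top row. For every assignment, the black pixels must form exactly two components. These divide the terminals as $\{a,c\},\{b\}$ if $\sum\xi_i$ is even, and as $\{a\},\{c,b\}$ if it is odd.

For one variable, take the $8\times8$ picture that is white except for the first two rows

$$
\begin{matrix}0&1&0&1&0&1&0&0\\ 0&1&\bar\xi&1&\xi&1&0&0\end{matrix}
$$

From a switch of side $\sigma$ with $m$ variables we shall build one with $q^2m$ variables, for any $q\ge1$. Lines that shift around a cylinder are the device of Minsky and Papert [3]. We add a dense layout of the cylinder and a recursion.

*The box.* Take four copies of the switch with the same variables, four inputs $u_1,\dots,u_4$, and five nodes $v_1,\dots,v_5$. In copy $i$, wire $c$ to $u_i$, $a$ to $v_i$, and $b$ to $v_{i+1}$. The copies form a chain from $v_1$ to $v_5$. The inputs leave on one side of the chain, and output wires from $v_1,\dots,v_4$ leave on the other.

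This plane diagram fits into a box with the inputs on the left, the outputs on the right, and the two ends of the chain at the top and the bottom. Draw it once with the switches in a $2\times2$ arrangement, and stretch the rows and columns that contain them. The box then has side $2\sigma+O(1)$.

Join $v_5$ to $v_1$ by an external wire, the *ring*. Now the box connects input $i$ to output $i$ if the sum of its variables is even, and to output $i+1$ modulo 4 if it is odd.

*The maze.* Put $q^2$ boxes with disjoint sets of variables in series, along a *cable* of four parallel wires. At the start of the cable, join wire 1 to wire 2 and wire 3 to wire 4. The black pixels form exactly two components. They divide the final outputs as $\{1,2\},\{3,4\}$ if the total sum is even, and as $\{2,3\},\{4,1\}$ if it is odd. So outputs $1,2,3$ can serve as $a,c,b$, and output 4 is left as a dead end.

*The layout.* We need $q^2$ disjoint rings, each meeting the cable only in its own box. For $0\le\rho<q$ put $h=\rho(2q+2)$. Row $\rho$ of the cable is the broken line

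$$
(0,h)\to(q+1,h)\to(q+1,h+q+1)\to(0,h+q+1)\to(0,h+2q+2).
$$

For $1\le i\le q$, let ring number $t=\rho q+i$ be the boundary of

$$
[-t,\,i]\times[-q-t,\;h+i]\;\cup\;[-t,\;q+1+t]\times[-q-t,\;h+i-q-1].
$$

Each of these sets lies in the interior of the next, so the rings are disjoint. The cable is strictly inside ring $t$ before the point $(i,h)$ and strictly outside it afterwards. Box $t$ goes at this point.

The drawing has $O(q^2)$ rows and columns, but the boxes occupy only $q$ rows and $q$ columns. Magnify it by a constant factor, so that the cable becomes four wires and distinct wires do not touch. Then widen these $q$ rows and $q$ columns to hold the boxes. Finally, lead the three outputs to the terminal positions, reflecting the picture first if necessary. For an absolute integer constant $C$ we obtain

$$
\text{a switch of side }2q\sigma+Cq^2\text{ with }q^2m\text{ variables.} \tag{3}
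$$

*The recursion.* Start with $\sigma_0=8$ and $m_0=1$. Apply (3) with $q=\lfloor\sigma_j/2^j\rfloor$ to get $\sigma_{j+1}$ and $m_{j+1}$. By induction,

$$
\frac{\sigma_{j+1}}{2^{j+2}}\ge\left(\frac{\sigma_j}{2^{j+1}}\right)^2,
\qquad
\frac{m_{j+1}}{\sigma_{j+1}^2}\ge\frac{1}{4(1+C2^{-j})^2}\cdot\frac{m_j}{\sigma_j^2}.
$$

The first inequality gives $2^j\le\log\sigma_j$. Since $\prod_j(1+C2^{-j})$ converges, the second gives $m_j=\Omega(\sigma_j^2/\log^2\sigma_j)$.

For general $n$, choose $j$ with $\sigma_j\le n-1<\sigma_{j+1}$, and the largest $q\ge0$ with $2q\sigma_j+Cq^2\le n-1$. Then $q+1\le\sigma_j$, so $n=O((q+1)\sigma_j)$. Apply (3) once more if $q\ge1$, and keep the $j$-th switch otherwise. The result has side at most $n-1$ and $m=\Omega(n^2/\log^2n)$ variables.

Join $c$ to $b$ in one extra row and pad with white pixels. The image is connected exactly when $\sum\xi_i$ is even. Substituting this picture into a perceptron for $\mathrm{CONN}_n$ gives a perceptron for parity, without enlarging any receptive field. Parity of $m$ variables has order $m$ [3], because every function of fewer than $m$ variables is orthogonal to $(-1)^{\sum\xi_i}$. This proves the lower bound.

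**Theorem 6.1.** *Connectivity of square images with $N$ pixels has order $\Omega(N/\log^2N)$.*

We may instead wire $a$ and $c$ to opposite corners of a slightly larger grid, and declare an edge present when both its pixels are black. The corners are joined exactly when the sum is even, and each edge depends on at most two variables. Parity of $m$ bits needs $\Omega(m)$ bounded-error quantum queries [9], so we obtain one more bound.

**Theorem 6.2.** *Deciding whether opposite corners are joined in a subgraph of the undirected $n\times n$ grid takes $\Omega(n^2/\log^2n)$ bounded-error quantum queries to the edges.*

## 7. Conclusion and outlook

- The order of connectivity on a plane square is $o(N)$. The linear bounds for the thin torus and for three dimensions therefore have no planar analogue.
- This order is nevertheless within a factor $O(\log^2N)$ of $N$, which replaces the lower bound $\Omega(\sqrt N)$ of [3].

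The closest earlier upper bounds concern narrow mazes. Barrington, Lu, Miltersen and Skyum [10] placed grid mazes of constant width in $\mathrm{AC}^0$, and Aaronson, Grier and Schaeffer [6] solved them with sublinearly many quantum queries. Sec. 3 adapts this line of argument to decision lists. These results require the length to be far greater than the width. The decomposition of Sec. 4 is what lets us treat a square.

The closest earlier lower bound is due to Ambainis et al. [11]. By a recursive construction with bracket sequences, they proved $\Omega(n^{2-\varepsilon})$ for the problem of Theorem 6.2, for every $\varepsilon>0$. Theorem 6.2 reduces the loss to $\log^2n$. Their proof uses the quantum adversary method, which does not bound the order of a perceptron.

Our upper bound is asymptotic and concerns receptive fields only. The perceptron may have exponentially many $A$-elements and very large weights.

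Two questions remain open. The first is where the order lies between $N/\log^2N$ and $N/\log\log N$. The second is whether a quantum algorithm can also decide planar connectivity with $o(N)$ queries. Sec. 4 chooses its decomposition with a whole maze in view, so it does not provide such an algorithm.
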